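\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\bth{\boldsymbol{\theta}}
\def\bde{\boldsymbol{\delta}}
\def\bxi{\boldsymbol{\xi}}
\def\bal{\boldsymbol{\alpha}}
\def\bSi{\boldsymbol{\Sigma}}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\bA{\mathbf{A}}
\def\bF{\mathbf{F}}
\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}
\def\bR{\mathbf{R}}
\def\be{\mathbf{e}}
\def\bl{\mathbf{l}}
\def\bp{\mathbf{p}}
\def\br{\mathbf{r}}
\def\bs{\mathbf{s}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bzero{\mathbf{0}}
\def\sign{\mathrm{sign}}

\title{A Short Proof of the Mean Squared Error Formula\\ for One-Bit Covariance Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

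\begin{document}
\maketitle

\begin{abstract}
A Gaussian covariance matrix can be recovered from one-bit samples when the thresholds are known and non-zero. According to Xiao, Huang, Ram\'irez, Qian and So, the mean squared error matrix of the maximum likelihood estimator is then asymptotically the inverse Fisher information matrix. Their derivation quotes a general efficiency theorem, and treats constant thresholds by a separate calculation. In this paper, we give a short, self-contained proof that covers both cases. We bound the log-likelihood by a quadratic function of the input distribution. This reduces its fluctuation over all covariance matrices to that of at most $(N+1)^4$ sums of bounded independent variables, where $N$ is the number of samples. A union bound and one Taylor expansion finish the proof. The thresholds may change at every sample, and the result comes with an error rate.
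\end{abstract}

\section{Introduction}

One-bit converters are inexpensive and consume little power, but they discard the amplitudes on which covariance-based processing relies. With a zero threshold, the arcsine law~\cite{Vleck1966} recovers only the correlation coefficients. The variances become accessible with a constant non-zero threshold~\cite{Liu2021} or a random one~\cite{Eamaz2022}. Operator-norm error bounds for related estimators, up to constant factors, are given in~\cite{Dirksen2022,Cheng2026}.

To choose a threshold, one needs the exact leading term of the mean squared error (MSE). Xiao \emph{et al.}~\cite{Xiao2023} propose the maximum likelihood estimator (MLE) with known time-varying thresholds. Their main theoretical result is that its MSE matrix is asymptotically the inverse of the Fisher information matrix (FIM) \cite[Lemma~3 and (74)]{Xiao2023}. They also give explicit MSE formulas for a constant threshold \cite[Sec.~III]{Xiao2023}. For the former result, they check that the score has zero mean and quote the efficiency of the MLE from~\cite{Kay1993}. The latter formulas come from truncated Taylor expansions.

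However, the difficulty lies in the quoted theorem. The score has zero mean even for zero thresholds, where the variances cannot be estimated. One has to exclude distant maximizers on a non-compact parameter space, and with a failure probability small enough to control second moments. The classical proofs do this only in part, or at considerable length. Birch's theorem~\cite{Birch1964,Cox1984} gives the limiting distribution for a fixed multinomial model; see~\cite{Olsson1979} for asymptotic covariances in thresholded Gaussian models. Hoadley~\cite{Hoadley1971} allows non-identically distributed samples. A limiting distribution does not determine the MSE, though. Ibragimov and Has'minskii~\cite{IH1981} obtain convergence of moments through continuity estimates, large deviation bounds and weak convergence for the likelihood ratio as a random field. Recent concentration results for the MLE appear in~\cite{Barnes2026}.

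In this paper, we replace this theory by a counting argument. The logarithm lies below a parabola, and the output probabilities are linear in the input distribution. The log-likelihood ratio is therefore bounded by an average over pairs of input points, and $N$ threshold vectors distinguish at most $(N+1)^4$ such pairs. No covering or compactification of the parameter space is needed, and no chaining. Apart from calculus, the proof of the MSE formula uses only Price's identity and Hoeffding's inequality.

The plan of first locating the maximizer and then expanding the score goes back to Wald~\cite{Wald1949} and Cram\'er~\cite{Cramer1946}. Counting sign patterns is the idea of Vapnik and Chervonenkis~\cite{VC1971}. Passing from indicators to their mixtures is standard in the study of censored data~\cite{VW2000}, where our observation scheme is known as the bivariate current status model~\cite{Groeneboom2012}. What we add is the combination of these devices with the quadratic bound, which leaves only a finite union bound to be done.

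The contributions are the following:
\begin{enumerate}
\item We prove the MSE formula directly for the global maximizer of the likelihood. The proof covers every fixed list of thresholds for which the FIM is invertible, and also lists that grow with $N$.
\item We deduce the constant threshold formulas by inverting a triangular matrix, with no separate asymptotic analysis.
\item We make explicit a convention for exceptional samples that is left implicit in~\cite{Xiao2023}, and show that the formula can fail without it.
\end{enumerate}

Section~\ref{sec:prelim} sets up the model. The whole proof of the main result consists of Section~\ref{sec:joint} and Appendices~\ref{app:sep} and~\ref{app:loc}. Section~\ref{sec:const} specializes it to a constant threshold. The other appendices contain complements on which the main proof does not depend.

\subsection*{Notation}

Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The standard normal density is $\phi$, its upper tail is $Q$, and $1\{\cdot\}$ is an indicator. Probabilities and expectations refer to the true parameter $\bth$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $\bth$ and on $a,b$ in \eqref{eq:assump}. Sums over $t$ run from $1$ to $N$, and sums over $\bx$ run over $\{\pm1\}^2$.

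\section{Preliminaries}\label{sec:prelim}

This section describes the model and the estimator, and states the elementary facts that we use.

\subsection{Problem Formulation}

As in~\cite{Xiao2023}, we consider two real channels, since larger and complex-valued matrices are reconstructed there pair by pair. We observe
\begin{equation}
\bx(t)=\sign(\by(t)-\bv(t)),\qquad t=1,\dots,N,
\end{equation}
where $\sign(0)=+1$ and the $\by(t)$ are independent $\mathcal{N}(\bzero,\bSi(\bth))$ vectors, with
\begin{equation}
\bSi(\bth)=\begin{bmatrix}\sigma_1^2&\sigma_{12}\\ \sigma_{12}&\sigma_2^2\end{bmatrix},\qquad
\bth=[\sigma_1,\sigma_2,\sigma_{12}]^T,\qquad \rho=\frac{\sigma_{12}}{\sigma_1\sigma_2}.
\end{equation}
The parameter space is the open set $\Theta=\{\sigma_1>0,\ \sigma_2>0,\ |\rho|<1\}$. Primes mark a candidate parameter $\bth'$ and its components.

The thresholds are known and deterministic, and may depend on $N$. We assume that, for some fixed $a,b>0$,
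\begin{equation}\label{eq:assump}
\max_t|v_i(t)|\le b,\qquad \frac1N\sum_t|v_i(t)|\ge a,\qquad i=1,2.
\end{equation}
The scheme of~\cite{Xiao2023} holds each of $l$ threshold vectors for $n=N/l$ samples. For a fixed list, \eqref{eq:assump} holds unless all thresholds of one channel are zero. In that case, rescaling the channel does not affect the data, so the FIM is singular.

\subsection{Likelihood and Fisher Information}

Let $f(\cdot,\cdot|\varrho)$ be the centered bivariate normal density with unit variances and correlation $\varrho$, and let
\begin{equation}
P(\kappa_1,\kappa_2,\varrho)=\int_{\kappa_1}^\infty\!\!\int_{\kappa_2}^\infty f(y_1,y_2|\varrho)\,dy_2\,dy_1 .
\end{equation}
This function is symmetric in $\kappa_1,\kappa_2$, and
\begin{equation}\label{eq:price}
\frac{\partial P}{\partial\kappa_1}=-\phi(\kappa_1)\,Q\bigg(\frac{\kappa_2-\varrho\kappa_1}{\sqrt{1-\varrho^2}}\bigg),\qquad
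\frac{\partial P}{\partial\varrho}=f(\kappa_1,\kappa_2|\varrho).
\end{equation}
The second formula is the identity of Price and Plackett~\cite{Price1958,Plackett1954}, obtained by integrating $\partial f/\partial\varrho=\partial^2f/\partial y_1\partial y_2$. In particular, $P$ is positive and smooth on $\mathbb{R}^2\times(-1,1)$.

With $z_i=x_iv_i(t)/\sigma_i$ and $\varrho=x_1x_2\rho$, the probability that $\bx(t)=\bx$ is $o_t(\bx;\bth)=P(z_1,z_2,\varrho)$. The log-likelihood and the FIM are
\begin{equation}\label{eq:FIM}
\cL(\bth')=\sum_t\log o_t(\bx(t);\bth'),\qquad
\bF=\sum_t\sum_{\bx}\frac{\nabla o_t(\bx;\bth)\,\nabla o_t(\bx;\bth)^T}{o_t(\bx;\bth)} .
\end{equation}
The chain rule and \eqref{eq:price} make $\bF$ explicit:\footnote{This is the FIM of \cite[(74)]{Xiao2023}. In \cite[(67)]{Xiao2023}, the last argument of $f$ should be read as $x_1(t)x_2(t)\rho$.}
\begin{align}
\nabla o_t(\bx;\bth)&=\left[\frac{g(z_1,z_2,\varrho)}{\sigma_1},\ \frac{g(z_2,z_1,\varrho)}{\sigma_2},\ \frac{x_1x_2f(z_1,z_2|\varrho)}{\sigma_1\sigma_2}\right]^T,\label{eq:grad}\\
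g(\kappa_1,\kappa_2,\varrho)&=\kappa_1\phi(\kappa_1)\,Q\bigg(\frac{\kappa_2-\varrho\kappa_1}{\sqrt{1-\varrho^2}}\bigg)-\varrho f(\kappa_1,\kappa_2|\varrho).
\end{align}

Fix a closed ball $\cB\subset\Theta$ with center $\bth$ and radius $\varepsilon_0\in(0,1]$. The thresholds lie in the compact set $[-b,b]^2$, so for $\bth'\in\cB$ and $1\le k\le4$,
\begin{equation}\label{eq:bounds}
o_t(\bx;\bth')\ge c,\qquad \|\nabla^k\log o_t(\bx;\bth')\|\le C .
\end{equation}

\subsection{The Estimator}

The likelihood need not have a maximizer. For example, if all thresholds are positive and all outputs are $+1$, scaling up the covariance matrix always increases $\cL$. This event has positive probability for every $N$, so the MSE is undefined without a convention.

Choose bounds $B_N$ such that $\log B_N=o(N)$ and $B_N\ge\|\bth\|+1$ for large $N$. The choice $B_N=N^3$ requires no knowledge of $\bth$. \emph{We let $\hat\bth$ be any global maximizer of $\cL$ over $\Theta$ with norm at most $B_N$. If there is none, $\hat\bth$ is any vector with norm at most $B_N$.}

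The convention matters only on an exponentially unlikely event. For a constant threshold and large $N$, the bound $N^3$ rejects no maximizer at all (Section~\ref{sec:const}). Under \eqref{eq:assump} alone, some bound is necessary (Appendix~\ref{app:cap}).

\subsection{Sums of Bounded Variables}

Let $Y_1,\dots,Y_N$ be independent with $|Y_t|\le K$, and let $S=\sum_t(Y_t-\E[Y_t])$. For $\gamma>0$,
\begin{equation}\label{eq:sums}
\Pr\{S\ge\gamma N\}\le e^{-\gamma^2N/(2K^2)},\qquad \E[S^4]\le48K^4N^2 .
\end{equation}
The first bound is Hoeffding's inequality~\cite{Hoeffding1963}. The second holds because at most $3N^2$ terms in the expansion of $S^4$ have non-zero mean.

\section{Performance Analysis of Time-Varying Threshold Approach}\label{sec:tv}

In this section, we prove the MSE formula for the joint MLE. We then compare this estimator with the separate estimates of~\cite{Xiao2023}.

\subsection{MSE of the Joint MLE}\label{sec:joint}

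For a candidate $\bth'$, write
\begin{equation}
\Delta_t(\bx)=o_t(\bx;\bth')-o_t(\bx;\bth).
\end{equation}
We need two lemmas. The first says that the output probabilities separate the parameters.

\begin{lemma}\label{lem:sep}
For all $\bth'\in\Theta$,
\begin{equation}\label{eq:sep}
\sum_t\sum_{\bx}\Delta_t(\bx)^2\ge cN\min\{1,\|\bth'-\bth\|^2\}.
\end{equation}
Moreover, $\bF\succeq cN\bI$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sep}.
\end{IEEEproof}

The second excludes all distant candidates at once.

\begin{lemma}\label{lem:loc}
For each $\varepsilon\in(0,1]$ there are $\gamma,c>0$, depending also on $\varepsilon$, such that with probability at least $1-(N+1)^4e^{-cN}$,
\begin{equation}\label{eq:loc}
\cL(\bth')\le\cL(\bth)-\gamma N\quad\text{for all }\bth'\in\Theta\text{ with }\|\bth'-\bth\|\ge\varepsilon .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:loc}.
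\end{IEEEproof}

\begin{theorem}\label{thm:main}
Under \eqref{eq:assump}, as $N\to\infty$,
\begin{equation}\label{eq:lin}
\hat\bth-\bth=\bF^{-1}\nabla\cL(\bth)+\br,\qquad \E\big[\|\br\|^2\big]=\cO(N^{-2}),
\end{equation}
and
\begin{equation}\label{eq:mse}
\E\big[(\hat\bth-\bth)(\hat\bth-\bth)^T\big]=\bF^{-1}+\cO(N^{-3/2}).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $\bs=\nabla\cL(\bth)$, $\bH=\nabla^2\cL(\bth)$ and $\bxi=\bF^{-1}\bs$. Differentiating $\sum_{\bx}o_t=1$ once and twice, and using independence, gives $\E[\bs]=\bzero$ and $\E[\bs\bs^T]=\bF=-\E[\bH]$. Let
\begin{equation}
W=\frac{\|\bs\|+\|\bH+\bF\|}{N}.
\end{equation}
By \eqref{eq:bounds} and \eqref{eq:sums}, $W\le C$ and $\E[W^4]\le CN^{-2}$. By Lemma~\ref{lem:sep}, $\|\bF^{-1}\|\le C/N$, and so $\|\bxi\|\le CW$.

Suppose that $\bth+\bde\in\cB$ is a stationary point of $\cL$. Taylor's formula and \eqref{eq:bounds} give $\|\bs+\bH\bde\|\le CN\|\bde\|^2$. Since $\bF(\bde-\bxi)=(\bH+\bF)\bde-(\bs+\bH\bde)$, there is a constant $C_0$ with
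\begin{equation}\label{eq:taylor}
\|\bde-\bxi\|\le C_0(W+\|\bde\|)\|\bde\| .
\end{equation}
Fix $\varepsilon=\min\{\varepsilon_0,1/(2C_0)\}$. If $\|\bde\|\le\varepsilon$, then \eqref{eq:taylor} gives $\|\bde\|\le\|\bxi\|+C_0W+\|\bde\|/2$. Solving for $\|\bde\|$ and substituting back, we get
\begin{equation}\label{eq:W2}
\|\bde\|\le CW,\qquad \|\bde-\bxi\|\le CW^2 .
\end{equation}

Let $\cE$ be the event \eqref{eq:loc} for this $\varepsilon$. On $\cE$, the maximum of $\cL$ over the closed $\varepsilon$-ball about $\bth$ is global, and every global maximizer lies in the open ball. Such a maximizer is stationary, and for large $N$ its norm is at most $B_N$. Hence \eqref{eq:W2} applies to $\hat\bth$, and $\|\br\|\le CW^2$ on $\cE$. Outside $\cE$ we have $\|\br\|\le B_N+C$. Lemma~\ref{lem:loc} therefore gives
\begin{equation}
\E\big[\|\br\|^2\big]\le C\,\E[W^4]+(B_N+C)^2(N+1)^4e^{-cN}=\cO(N^{-2}),
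\end{equation}
which is \eqref{eq:lin}. Finally, $\E[\bxi\bxi^T]=\bF^{-1}=\cO(N^{-1})$, so \eqref{eq:mse} follows from the Cauchy--Schwarz inequality.
\end{IEEEproof}

Since $cN\bI\preceq\bF\preceq CN\bI$, the MSE of each parameter divided by the corresponding diagonal entry of $\bF^{-1}$ tends to one. The bias is $\E[\br]=\cO(N^{-1})$, so the same holds for the variance. In addition, $\bF^{-1/2}\bs$ has identity covariance and independent centered summands of size $\cO(N^{-1/2})$. Lindeberg's central limit theorem and \eqref{eq:lin} thus show that $\bF^{1/2}(\hat\bth-\bth)$ tends in distribution to $\mathcal{N}(\bzero,\bI)$. This last conclusion does not depend on how $\hat\bth$ is defined outside $\cE$, so it needs no bound $B_N$.

One more Taylor term sharpens the remainder:
\begin{equation}\label{eq:sharp}
\E\big[(\hat\bth-\bth)(\hat\bth-\bth)^T\big]=\bF^{-1}+\cO(N^{-2}).
\end{equation}
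\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\subsection{Separate Estimates}

The algorithm of~\cite{Xiao2023} starts from an estimate $\tilde\bth$ in which $\tilde\sigma_i$ maximizes the likelihood of channel $i$ alone, and $\tilde\sigma_{12}$ maximizes $\cL(\tilde\sigma_1,\tilde\sigma_2,\cdot)$. It is argued there that $\tilde\bth$ differs from the joint MLE by order $n^{-1/2}$. Whatever the number of sub-intervals, \eqref{eq:assump} implies that $\tilde\bth$ exists with probability tending to one and that
\begin{equation}\label{eq:separate}
\tilde\bth-\hat\bth=\cO_P(N^{-1/2}),
\end{equation}
where $\cO_P$ denotes order in probability.
\begin{IEEEproof}
See Appendix~\ref{app:separate}.
\end{IEEEproof}

This is also the order of the estimation error, so \eqref{eq:separate} does not say that the two estimators have the same asymptotic MSE.

\section{Performance Analysis of Constant Threshold Approach}\label{sec:const}

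In this section, all thresholds equal $v\ne0$. Let $\beta_i=(x_i+1)/2$. Denote the sample mean of $[\beta_1,\beta_2,\beta_1\beta_2]^T$ by $\hat\bp=[\hat p_1,\hat p_2,\hat p_{12}]^T$ and its expectation by $\bp=\bp(\bth)=[p_1,p_2,p_{12}]^T$. The product of any two distinct indicators in this list is $\beta_1\beta_2$. Hence the covariance matrix of $\hat\bp$ is
\begin{equation}\label{eq:R}
\bR=\frac1N\left(\begin{bmatrix}p_1&p_{12}&p_{12}\\ p_{12}&p_2&p_{12}\\ p_{12}&p_{12}&p_{12}\end{bmatrix}-\bp\bp^T\right).
\end{equation}

The functions $1,\beta_1,\beta_2,\beta_1\beta_2$ span all functions on $\{\pm1\}^2$, and the score has zero mean. Thus $\bs=\bA(\hat\bp-\bp)$ for a deterministic $3\times3$ matrix $\bA$. Differentiating the finite sum $\E[\hat\bp]=\bp$ shows that the Jacobian $\bJ=\partial\bp/\partial\bth^T$ equals $\E[(\hat\bp-\bp)\bs^T]$. Therefore $\bF=\bA\bJ$. Both factors are invertible by Lemma~\ref{lem:sep}, and
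\begin{equation}\label{eq:const}
\bF^{-1}\bs=\bJ^{-1}(\hat\bp-\bp),\qquad \bF^{-1}=\bJ^{-1}\bR\,\bJ^{-T}.
\end{equation}

This argument applies at every point of $\Theta$, so $\bth'$ is stationary exactly when $\bp(\bth')=\hat\bp$. Such a point is a global maximizer, because the empirical frequencies maximize a multinomial likelihood. The MLE is thus the estimator of~\cite{Liu2021} analyzed in~\cite{Xiao2023}, which solves these three equations. In particular, $\hat\sigma_i=h(\hat p_i)$ with $h(p)=v/Q^{-1}(p)$. A solution has $\hat p_i\ne1/2$, and hence $|\hat p_i-1/2|\ge1/(2N)$. Since $|Q'|\le1/2$, it satisfies $\hat\sigma_i\le|v|N$ and $|\hat\sigma_{12}|\le v^2N^2$. For large $N$, the bound $B_N=N^3$ therefore rejects no solution.

It remains to invert $\bJ$. From $p_i=Q(v/\sigma_i)$ and \eqref{eq:grad},
\begin{equation}
\bJ=\begin{bmatrix}1/h_1&0&0\\ 0&1/h_2&0\\ g_1/\sigma_1&g_2/\sigma_2&f_0/(\sigma_1\sigma_2)\end{bmatrix},\qquad
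h_i=h'(p_i)=\frac{\sigma_i^2}{v\,\phi(v/\sigma_i)},
\end{equation}
where $g_1=g(v/\sigma_1,v/\sigma_2,\rho)$, $g_2=g(v/\sigma_2,v/\sigma_1,\rho)$ and $f_0=f(v/\sigma_1,v/\sigma_2|\rho)$.

\subsection{MSE of Diagonal Elements}

The first two rows of $\bJ^{-1}$ are $[h_1,0,0]$ and $[0,h_2,0]$. By \eqref{eq:sharp} and \eqref{eq:const},
\begin{equation}\label{eq:diag}
\E\big[(\hat\sigma_i-\sigma_i)^2\big]=\frac{2\pi\sigma_i^4}{v^2}\,e^{v^2/\sigma_i^2}\,\frac{p_i(1-p_i)}{N}+\cO(N^{-2}).
\end{equation}
The approximation \cite[(28)]{Xiao2023} is the variance of $h_i\zeta+h''(p_i)\zeta^2/2$, where $\zeta=\hat p_i-p_i$. The third and fourth moments of $\zeta$ are $\cO(N^{-2})$. Hence \eqref{eq:diag} also proves that approximation, with error $\cO(N^{-2})$.

\subsection{MSE of Non-Diagonal Elements}

The last row of $\bJ^{-1}$ is
\begin{equation}
\bl=\frac{\sigma_1\sigma_2}{f_0}\left[-\frac{g_1h_1}{\sigma_1},\ -\frac{g_2h_2}{\sigma_2},\ 1\right].
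\end{equation}
By \eqref{eq:lin}, \eqref{eq:sharp} and \eqref{eq:const},
\begin{equation}
\hat\sigma_{12}-\sigma_{12}=\bl(\hat\bp-\bp)+r_3,\qquad
\E\big[(\hat\sigma_{12}-\sigma_{12})^2\big]=\bl\bR\bl^T+\cO(N^{-2}),
\end{equation}
where $\E[r_3^2]=\cO(N^{-2})$. These are Lemma~2 and (44)--(45) of~\cite{Xiao2023}, now with bounds on the remainders.

\section{Conclusion}

We have proved directly that the inverse FIM is the asymptotic MSE matrix of the one-bit covariance MLE, for both constant and time-varying thresholds. A quadratic bound on the logarithm and a count of sign patterns take the place of general likelihood theory. The result concerns the maximizer of the likelihood. The convergence of a particular numerical iteration to it is a separate question.

\appendices

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Let $d_t=\sum_{\bx}|\Delta_t(\bx)|$ and $D=N^{-1}\sum_td_t$. The probability of any event determined by $\bx(t)$ changes by at most $d_t$ between $\bth$ and $\bth'$. For the event $x_i(t)=+1$, this gives
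\begin{equation}\label{eq:marg}
d_t\ge\left|Q\Big(\frac{v_i(t)}{\sigma_i'}\Big)-Q\Big(\frac{v_i(t)}{\sigma_i}\Big)\right|
\ge|v_i(t)|\left|\int_{\sigma_i}^{\sigma_i'}\frac{\phi(b/\tau)}{\tau^2}\,d\tau\right| .
\end{equation}
Next, the event $\bx(t)=[+1,+1]^T$ has probability $P(v_1(t)/\sigma_1',v_2(t)/\sigma_2',\rho')$ under $\bth'$. Replacing $\sigma_i'$ by $\sigma_i$, with $\rho'$ fixed, moves one edge of the quadrant across a strip. The probability of this strip is the middle term of \eqref{eq:marg}, which is at most $d_t$. Making both replacements and applying \eqref{eq:price}, we obtain
\begin{equation}\label{eq:corr}
3d_t\ge\left|\int_\rho^{\rho'}f\Big(\frac{v_1(t)}{\sigma_1},\frac{v_2(t)}{\sigma_2}\Big|\varrho\Big)\,d\varrho\right| .
\end{equation}
The integrands in \eqref{eq:marg} and \eqref{eq:corr} are positive. On fixed neighborhoods of $\sigma_i$ and $\rho$ they are at least $c$, uniformly in $t$. Averaging over $t$ and using \eqref{eq:assump} gives
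\begin{equation}
D\ge c\min\{1,\ |\sigma_1'-\sigma_1|+|\sigma_2'-\sigma_2|+|\rho'-\rho|\}.
\end{equation}
Since $\sigma_{12}=\rho\sigma_1\sigma_2$ is Lipschitz on bounded sets, $D\ge c\min\{1,\|\bth'-\bth\|\}$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:sep} is at least $ND^2/4$, which proves \eqref{eq:sep}.

Now put $\bth'=\bth+\lambda\be$ in \eqref{eq:sep}, where $\|\be\|=1$. Dividing by $\lambda^2$ and letting $\lambda\to0$ gives $\sum_t\sum_{\bx}(\be^T\nabla o_t(\bx;\bth))^2\ge cN$. Since $o_t\le1$, it follows that $\be^T\bF\be\ge cN$.

\section{Proof of Lemma~\ref{lem:loc}}\label{app:loc}

Abbreviate $o_t(\bx)=o_t(\bx;\bth)$. The second derivative of the logarithm is at most $-1$ on $(0,1]$. Thus $\log q-\log p\le(q-p)/p-(q-p)^2/2$ for $p,q\in(0,1]$, and
\begin{equation}\label{eq:Z}
\cL(\bth')-\cL(\bth)\le Z(\bth'):=\sum_t\left[\frac{\Delta_t(\bx(t))}{o_t(\bx(t))}-\frac{\Delta_t(\bx(t))^2}{2}\right].
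\end{equation}
We have $\sum_{\bx}\Delta_t(\bx)=0$ and $o_t(\bx)\ge c$. By Lemma~\ref{lem:sep}, there is therefore a $\gamma>0$ such that
\begin{equation}\label{eq:EZ}
\E[Z(\bth')]=-\frac12\sum_t\sum_{\bx}o_t(\bx)\Delta_t(\bx)^2\le-2\gamma N\qquad\text{whenever }\|\bth'-\bth\|\ge\varepsilon .
\end{equation}

For fixed points $\bu,\bw\in\mathbb{R}^2$, define $\Delta_t^{\bu}(\bx)=1\{\sign(\bu-\bv(t))=\bx\}-o_t(\bx)$ and
\begin{equation}
Z_{\bu,\bw}=\sum_t\left[\frac{\Delta_t^{\bu}(\bx(t))}{o_t(\bx(t))}-\frac{\Delta_t^{\bu}(\bx(t))\,\Delta_t^{\bw}(\bx(t))}{2}\right].
\end{equation}
Averaging $\Delta_t^{\bu}$ over $\bu\sim\mathcal{N}(\bzero,\bSi(\bth'))$ gives $\Delta_t$. With the data held fixed, $Z(\bth')$ is thus the average of $Z_{\bu,\bw}$ over two independent points drawn from this distribution. Consequently,
\begin{equation}\label{eq:max}
Z(\bth')-\E[Z(\bth')]\le\max_{\bu,\bw}\big(Z_{\bu,\bw}-\E[Z_{\bu,\bw}]\big),
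\end{equation}
and the right side does not involve $\bth'$.

The thresholds of one channel cut the real line into at most $N+1$ intervals. The variable $Z_{\bu,\bw}$ depends on $\bu,\bw$ only through the intervals containing their four coordinates. Hence the maximum is over at most $(N+1)^4$ variables, each a centered sum of $N$ independent terms bounded by $C$. By \eqref{eq:sums} and the union bound, it is less than $\gamma N$ with probability at least $1-(N+1)^4e^{-cN}$. On this event, \eqref{eq:Z}, \eqref{eq:EZ} and \eqref{eq:max} give \eqref{eq:loc}.

\section{Proof of \eqref{eq:sharp}}\label{app:sharp}

Let $\mathbf{m}$ list the entries of $N^{-1}(\nabla^k\cL(\bth)-\E[\nabla^k\cL(\bth)])$ for $k=1,2,3$. It is an average of $N$ independent, bounded, centered vectors, so all its third and fourth moments are $\cO(N^{-2})$. Also, $W\le2\|\mathbf{m}\|$, and $\bxi$ is linear in $\mathbf{m}$ with bounded deterministic coefficients.

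On $\cE$, expand $\nabla\cL(\hat\bth)=\bzero$ to one more term and use \eqref{eq:W2} to replace $\hat\bth-\bth$ by $\bxi$. This gives
\begin{equation}
\br=\bF^{-1}\Big((\bH+\bF)\bxi+\tfrac12\E[\nabla^3\cL(\bth)](\bxi,\bxi)\Big)+\cO(\|\mathbf{m}\|^3).
\end{equation}
On $\cE$, each entry of $\br\bxi^T$ is therefore a homogeneous cubic polynomial in $\mathbf{m}$ with bounded deterministic coefficients, plus $\cO(\|\mathbf{m}\|^4)$. Outside $\cE$, both the entry and the polynomial are $\cO(B_N)$, so that event contributes an exponentially small amount to their expectations. Thus $\E[\br\bxi^T]=\cO(N^{-2})$, and \eqref{eq:lin} gives \eqref{eq:sharp}.

\section{Proof of \eqref{eq:separate}}\label{app:separate}

The proofs of both lemmas and of Theorem~\ref{thm:main} apply to a single channel, with two output patterns, one parameter, and \eqref{eq:corr} omitted. Hence $\tilde\sigma_i$ exists with probability tending to one, and $\tilde\sigma_i-\sigma_i=\cO_P(N^{-1/2})$.

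Fix $\varepsilon\le\varepsilon_0$ and take $\gamma$ from Lemma~\ref{lem:loc}. Since $\|\nabla\cL\|\le CN$ on $\cB$, with probability tending to one we have both \eqref{eq:loc} and $\cL(\tilde\sigma_1,\tilde\sigma_2,\sigma_{12})>\cL(\bth)-\gamma N$. The maximum over the third coordinate is then attained, $\bde=\tilde\bth-\bth$ has norm less than $\varepsilon$, and the third component of $\nabla\cL(\tilde\bth)$ vanishes. Taylor's formula gives $|[\bF\bde-\bs]_3|\le CN(W+\|\bde\|)\|\bde\|$. As $[\bF]_{3,3}\ge cN$ and $\|\bF\|\le CN$,
\begin{equation}
\|\bde\|\le C\big(|\delta_1|+|\delta_2|+W+\varepsilon\|\bde\|\big),
\end{equation}
with $C$ independent of $\varepsilon$. Choosing $\varepsilon\le1/(2C)$ yields $\bde=\cO_P(N^{-1/2})$. Together with Theorem~\ref{thm:main}, this proves \eqref{eq:separate}.

\section{Proof That the Bound $B_N$ Cannot Be Dropped}\label{app:cap}

Fix a multiple $N$ of four. Let all thresholds equal $1$, except that $v_1(1)=v_2(1)=1+\eta$ with $0\le\eta\le1$. Then \eqref{eq:assump} holds with $a=1$ and $b=2$. Consider a data set in which each pattern occurs $N/4$ times and $\bx(1)=[-1,-1]^T$.

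In the coordinates $\bal=[1/\sigma_1',1/\sigma_2',\rho']^T$, the likelihood $e^{\cL}$ extends to the compact set $[0,\infty]^2\times[-1,1]$, continuously in $(\bal,\eta)$. For $\eta=0$ it is maximal only when all four probabilities equal $1/4$, that is, at $\bal=\bzero$. Hence all its maximizers tend to $\bzero$ as $\eta\to0$.

The formula for $\cL$ is also smooth in a full neighborhood of $\bal=\bzero$. By \eqref{eq:price}, its gradient at $\bzero$ is $2\phi(0)\eta\,[1,1,0]^T$, and for $\eta=0$ its Hessian there is $-N\,\mathrm{diag}(2/\pi,2/\pi,4/\pi^2)$. For small $\eta$, it is thus strictly concave on a fixed ball about $\bzero$. By the implicit function theorem, its maximizer on that ball is
\begin{equation}
\bal=\frac{\eta}{N}\sqrt{\frac{\pi}{2}}\,[1,1,0]^T+\cO(\eta^2).
\end{equation}
For small $\eta>0$, this point corresponds to an element of $\Theta$, which is therefore the unique global maximizer. Its standard deviations tend to infinity as $\eta\to0$, while the probability of the data set has a positive limit. We can thus choose $\eta=\eta_N$ so that, without the bound $B_N$, this data set alone contributes at least $1$ to the MSE. Since $\bF^{-1}=\cO(N^{-1})$, formula \eqref{eq:mse} then fails.

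\end{document}
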